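# Minty's theorem for γ-monotone operators and the square Dini condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minty's theorem identifies the graph of a maximal monotone operator on a Hilbert space with the space itself. We determine how large a defect of monotonicity this conclusion tolerates. Let $\omega$ be a modulus such that $\omega(s)/s^\alpha$ is nonincreasing for some $\alpha<1$. The graphs of all maximal $\omega$-monotone operators on all Hilbert spaces are uniformly homeomorphic to the underlying space if and only if $\int_0^1\omega(s)^2\,ds/s<\infty$. The graph of a maximal $\gamma$-monotone operator on a Hilbert space, $1<\gamma<2$, is moreover straightened by a homeomorphism of the product space. This homeomorphism and its inverse are locally Hölder of every order below $\gamma-1$, and the order $\gamma-1$ cannot be reached in general. Finally, the subdifferential of a proper lower semicontinuous $\gamma$-paraconvex function, $1<\gamma<2$, on a Banach space with separable dual has a graph homeomorphic to that space.

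**Keywords:** $\gamma$-paraconvex functions, $\gamma$-monotone operators, Minty parametrization, square Dini condition.

## 1. Introduction

Throughout the paper $1<\gamma<2$. Following Rolewicz (1979), a function $f:X\to\mathbb R\cup\{\infty\}$ on a Banach space is called $\gamma$-paraconvex if, for some $C>0$,
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+C\|x-y\|^\gamma$$
whenever $x,y\in X$ and $\lambda\in[0,1]$. Jourani (1996, Theorem 3.1) proved that the Dini and Clarke subdifferentials of such a function agree. After enlarging $C$, both are given on the domain of $f$ by
$$\partial f(x)=\{p\in X^*:\ f(y)\ge f(x)+\langle p,y-x\rangle-C\|y-x\|^\gamma\quad\forall y\in X\}.\tag{1}$$
He also showed that a lower semicontinuous (lsc) function is $\gamma$-paraconvex exactly when its Clarke subdifferential is $\gamma$-monotone. This is the case $\omega(s)=s^{\gamma-1}$ of the following notion (see Rolewicz, 1999). An operator $A\subset X\times X^*$ is *$\omega$-monotone* if, for some $C>0$,
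$$\langle p-q,x-y\rangle\ge-C\|x-y\|\,\omega(\|x-y\|)\qquad\forall (x,p),(y,q)\in A.$$
We call $A$ *maximal* if no strictly larger operator is $\omega$-monotone, with any constant.

Much of the theory of monotone operators rests on the theorem of Minty (1962). If $A$ is maximal monotone on a Hilbert space $H$ and $t>0$, then $(x,p)\mapsto x+tp$ is a bi-Lipschitz map of $A$ onto $H$. This parametrization was extended to subdifferentials of lower-$C^2$ functions by Rockafellar (1985), to those of prox-regular functions by Poliquin and Rockafellar (1996), and to comonotone operators by Bauschke, Moursi and Wang (2021). In each case a linear change of variables makes the operator monotone, at least after localization. Versions for monotone operators in reflexive spaces are given by Bauschke, Wang and Yao (2008).

For $\gamma<2$ this reduction is unavailable. Even on the real line, $x+tp$ may fail to be injective on $\partial f$ for every $t>0$ (Proposition 5.1). Paraconvex functions have been characterized in several ways (Daniilidis and Malick, 2005, Ngai and Penot, 2008), and their proximity operators have been studied by Bednarczuk and Tran (2026). Brito, Lara and Yuan (2026) obtain surjectivity of $I+tA$ for another class of nonmonotone operators, under topological hypotheses. To our knowledge, it was not known whether the graph of $\partial f$ is a manifold for every $\gamma$-paraconvex $f$ on $\mathbb R^n$.

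Our purpose is to find the form and the range of validity of Minty's theorem for these operators. The relevant condition turns out to be
$$\int_0^1\frac{\omega(s)^2}{s}\,ds<\infty.\tag{D}$$
First, we show that under (D) the map $x+tp$ on a maximal $\omega$-monotone graph is within $o(t)$ of a uniform homeomorphism onto $H$ (Theorem 3.1). Second, for maximal $\gamma$-monotone operators we construct a Hölder homeomorphism of $H\times H$ taking $H\times\{0\}$ onto the graph. For subdifferentials on $\mathbb R^n$ it is a uniform limit of symplectic diffeomorphisms (Theorem 4.1). Third, we show that the Hölder exponents are optimal, and that whenever (D) fails a maximal $\omega$-monotone operator on $\ell_2$ can have an isolated point in its graph (Theorem 5.1). Finally, we treat subdifferentials of $\gamma$-paraconvex functions on Banach spaces, without reflexivity (Theorem 6.1).

All spaces are real, and $H$ is a Hilbert space of arbitrary dimension. Operators are identified with their graphs, and $X\times X^*$ carries the norm $\|(x,p)\|=\|x\|+\|p\|$. We write $\pi(x,p)=\langle p,x\rangle$. A *uniform homeomorphism* is a bijection which is uniformly continuous together with its inverse. A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$, vanishing exactly at $0$, such that $\omega(s)/s^\alpha$ is nonincreasing for some $\alpha\in(0,1)$. The letter $K$ denotes constants which may change from line to line. They depend only on $\omega$ and on the constant of monotonicity or paraconvexity.

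## 2. Maximal ω-monotone operators on Hilbert spaces

For $c>0$ put
$$\varphi(s)=c\int_0^\infty\big(1-e^{-s^2/r^2}\big)\,\omega(r)\,dr.$$
This function is comparable to $s\omega(s)$. For the lower bound, integrate over $[s,2s]$. For the upper bound, use $1-e^{-u}\le\min(1,u)$ and $\omega(r)\le(r/s)^\alpha\omega(s)$ for $r\ge s$. When $\omega(s)=s^{\gamma-1}$, the function $\varphi$ is a multiple of $s^\gamma$.

For $z=(x,p)\in H\times H$ and $0<t\le1$ set
$$Q(z)=\pi(z)+\varphi(\|x\|),\qquad Q_t(z)=\pi(z)+\frac{\|x\|^2}{2t},\qquad U_tz=p+\frac xt.$$
An operator $A$ is $\omega$-monotone if and only if $c$ can be chosen so that
$$Q(a-b)\ge0\qquad\forall a,b\in A.\tag{2}$$
Given $A$, we fix such a $c$. Define
$$e(t)=\sup_{s\ge0}\Big(\varphi(s)-\frac{s^2}{2t}\Big),\qquad\delta(t)^2=\sum_{j\ge0}\frac{e(2^{-j}t)}{2^{-j}t}.$$
Then $e$ is nondecreasing and $Q\le Q_t+e(t)$. Since $\varphi(tu)\le Kt\omega(t)\max(u,u^{1+\alpha})$, maximizing in $u$ gives
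$$e(t)\le Kt\,\omega(t)^2,\qquad\delta(t)^2\le K\int_0^t\frac{\omega(s)^2}{s}\,ds.\tag{3}$$
In particular, (D) implies $\delta(t)\to0$ as $t\to0$.

Expanding the squares, we get for $0<s\le t$
$$\|p\|^2\le\|U_sz\|^2-\frac2sQ_t(z),\tag{4}$$
$$\|U_tz\|^2\le\|U_{t/2}z\|^2-\frac2tQ_t(z).\tag{5}$$
Moreover $p=2U_tz-U_{t/2}z$ and $x=t(U_{t/2}z-U_tz)$, so
$$\|z\|\le3\big(\|U_tz\|+\|U_{t/2}z\|\big).\tag{6}$$
By (5), errors made at successive scales add in square. This is the source of the exponent $2$ in (D).

The finite part of the next lemma follows Debrunner and Flor (1964) and Minty (1970).

**LEMMA 2.1** *Let $z_i=(x_i,p_i)\in H\times H$ and $e_i\ge0$, $i\in I\ne\emptyset$, satisfy $Q(z_i-z_j)+e_i+e_j\ge0$ for all $i,j$. Then for every $v\in H$ and $t\in(0,1]$ there is $z$ such that $U_tz=v$ and*
$$Q(z_i-z)+e_i+e(t)\ge0\qquad\forall i\in I.$$

**Proof.** Put $\psi_i(x)=Q(z_i-(x,v-x/t))+e_i$. Suppose first that $I$ is finite, and let $x=\sum\lambda_ix_i$ be a convex combination. Gaussian kernels on $H$ are positive definite (Schoenberg, 1938). Testing them on the measure $\sum\lambda_i\delta_{x_i}-\delta_x$, whose total mass is zero, gives
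$$\sum_{i,j}\lambda_i\lambda_j\varphi(\|x_i-x_j\|)\le2\sum_i\lambda_i\varphi(\|x_i-x\|).$$
For any $p$ we also have $\sum_i\lambda_i\langle p_i-p,x_i-x\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\pi(z_i-z_j)$. Hence
$$\sum_i\lambda_i\psi_i(x)\ge\frac12\sum_{i,j}\lambda_i\lambda_j\big(Q(z_i-z_j)+e_i+e_j\big)\ge0.$$
The Knaster–Kuratowski–Mazurkiewicz lemma now yields a point at which all $\psi_i$ are nonnegative.

For general $I$, fix $i_0\in I$ and choose such a point $x_F$ for each finite set $F\subset I$ containing $i_0$. This net is bounded, since $\psi_{i_0}(x)\to-\infty$ as $\|x\|\to\infty$. Along a subnet, $x_F\to x$ weakly and $\|x_F-x\|\to r$. The definition of $\varphi$ shows that $\varphi(\sqrt{s^2+r^2})\le\varphi(s)+\varphi(r)$. Therefore, for each $i$,
$$0\le\lim_F\psi_i(x_F)\le\psi_i(x)-\frac{r^2}t+\varphi(r)\le\psi_i(x)+e(t).$$
Take $z=(x,v-x/t)$. ■

**PROPOSITION 2.1** *Assume (D), and let $A\subset H\times H$ satisfy (2). The following are equivalent:*

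*i) $A$ is maximal $\omega$-monotone;*

*ii) no strictly larger operator satisfies (2);*

*iii) $A$ is closed and $\sup_{v\in H}\operatorname{dist}(v,U_t(A))\to0$ as $t\to0$.*

*In that case, for all $v\in H$ and $t\in(0,1]$ there is $a\in A$ with*
$$\|U_ta-v\|\le3\delta(t).\tag{7}$$

**Proof.** Clearly i) implies ii). Assume ii). Then $A$ is nonempty and closed. Fix $v$ and $t$, and put $t_j=2^{-j}t$. Give the points of $A$ the weight $0$. Using Lemma 2.1, adjoin successively points $z_0,z_1,\dots$, with weights $e(t_0),e(t_1),\dots$, such that
$$U_{t_0}z_0=v,\qquad U_{t_{j+1}}z_{j+1}=U_{t_{j+1}}z_j.$$
For $j<l$ we have $Q(z_j-z_l)\ge-2e(t_j)$, and so $Q_{t_j}(z_j-z_l)\ge-3e(t_j)$. By (5),
$$\|U_{t_j}(z_j-z_l)\|^2\le\|U_{t_{j+1}}(z_{j+1}-z_l)\|^2+6e(t_j)/t_j.$$
Summation gives $\|U_{t_j}(z_j-z_l)\|\le3\delta(t_j)$. The same bound holds for $U_{t_{j+1}}(z_j-z_l)=U_{t_{j+1}}(z_{j+1}-z_l)$. By (6), the sequence $(z_j)$ is Cauchy. Its limit $a$ satisfies (7), and $Q(b-a)\ge0$ for all $b\in A$. So $a\in A$ by ii). This proves iii) and the last assertion.

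Assume iii), and let $A\cup\{z\}$ be $\omega$-monotone. Choose $a_t\in A$ with $U_t(a_t-z)\to0$, and write $a_t-z=(\xi_t,\eta_t)$. Estimate (3), applied with a larger $c$, gives $Q_t(a_t-z)\ge-o(t)$. So $\eta_t\to0$ by (4), and then $\xi_t=t(U_t(a_t-z)-\eta_t)\to0$. Since $A$ is closed, $z\in A$. ■

By ii) and Zorn's lemma, under (D) every $\omega$-monotone operator on $H$ has a maximal extension.

We now check that subdifferentials are maximal. For use in Section 6, the next lemma is stated in Banach spaces. For $\lambda,\mu>0$ put
$$D_{\lambda,\mu}(x,p)=\frac{\|x\|^2}{2\lambda^2}+\frac{\langle p,x\rangle}{\lambda\mu}+\frac{\|p\|^2}{2\mu^2}\ \ge0.$$

**LEMMA 2.2** *Let $f$ be a proper lsc $\gamma$-paraconvex function on a Banach space $X$. Then the graph $\partial f$ is closed, and $\inf_{a\in\partial f}D_{\lambda,\mu}(a-z)=0$ for all $z\in X\times X^*$ and $\lambda,\mu>0$. If $X$ is a Hilbert space, then $\partial f$ is maximal $\gamma$-monotone.*

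**Proof.** Closedness and $\gamma$-monotonicity follow from (1) and lower semicontinuity. Let $z=(x_0,p_0)$. The graph is nonempty (Jourani, 1996, Proposition 7.2). Since $\gamma<2$, it follows from (1) that
$$F(y)=f(y)-\langle p_0,y\rangle+\frac\mu{2\lambda}\|y-x_0\|^2$$
is bounded below and has bounded sublevel sets.

Given $\varepsilon>0$, Ekeland's principle provides a minimizer $x$ of $F+\varepsilon\|\cdot-x\|$ with $F(x)\le\inf F+1$. The sum rule with a locally Lipschitz summand (Clarke, 1983) gives $p\in\partial f(x)$ and a subgradient $q$ of the quadratic term at $x$ such that $\|p-p_0+q\|\le\varepsilon$. Now $D_{\lambda,\mu}(x-x_0,-q)=0$, and $D_{\lambda,\mu}$ is Lipschitz on bounded sets. So the infimum is zero.

In a Hilbert space $D_{t,1}(z)=\frac12\|U_tz\|^2$, and Proposition 2.1 iii) applies. ■

## 3. Parametrization under the square Dini condition

At each scale we replace $A$ by an operator to which the classical theorem applies. The proof uses the familiar device of adding orthogonal coordinates before applying Kirszbraun's theorem.

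**LEMMA 3.1** *Let $A\ne\emptyset$ satisfy (2), and let $0<t\le1$. There is $A_t\subset H\times H$ such that the operator $M_t=\{(x,p+x/(2t)):(x,p)\in A_t\}$ is maximal monotone and*
$$Q_t(z-a)\ge-e(t)\qquad\forall z\in A_t,\ a\in A.\tag{8}$$
*If $A=\partial f$ is given by (1) and $\varphi(s)=2Cs^\gamma$, then $M_t$ can be taken to be the subdifferential of a proper lsc convex function.*

**Proof.** For $z=(x,p)$ put $z^\pm=x\pm(p+x/(2t))$, so that $\|z^+\|^2-\|z^-\|^2=4Q_t(z)$. For $a,b\in A$,
$$\|a^--b^-\|^2\le\|a^+-b^+\|^2+4e(t).$$
Let $(\mathbf 1_a)$ be the canonical basis of $\ell_2(A)$. The last inequality says that $(a^+,\sqrt{2e(t)}\,\mathbf 1_a)\mapsto a^-$ is nonexpansive on a subset of the Hilbert space $H\oplus\ell_2(A)$. Extend this map by Kirszbraun's theorem, and let $N$ be the restriction of the extension to $H\oplus\{0\}$. Set $A_t=\{z:z^-=N(z^+)\}$. By Minty's correspondence between nonexpansive maps and monotone operators, $M_t$ is maximal monotone. For $z\in A_t$ and $a\in A$ we have $\|z^--a^-\|^2\le\|z^+-a^+\|^2+2e(t)$, which gives (8).

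If $A=\partial f$, put $F=f+\|\cdot\|^2/(4t)$. For $(x,p)\in A$ and $q=p+x/(2t)$, formula (1) gives
$$F(y)\ge F(x)+\langle q,y-x\rangle-e(t)/2\qquad\forall y\in H.$$
So the closed convex hull $g$ of $F$ is proper and satisfies the same inequality. It follows that $\langle q'-q,y-x\rangle\ge-e(t)/2$ whenever $q'\in\partial g(y)$. Take $M_t=\partial g$. ■

Let $0<s\le t$. Since $U_sz=(p+\frac x{2t})+(\frac1s-\frac1{2t})x$, Minty's theorem shows that $U_s$ maps $A_t$ bijectively onto $H$. Define $P_{t,s}:H\to H$ by
$$p=P_{t,s}(U_sz),\qquad z=(x,p)\in A_t.$$
As $Q_t\ge0$ on $A_t-A_t$, inequality (4) shows that $P_{t,s}$ is nonexpansive. If $M_t=\partial g$, then $P_{t,s}$ is a gradient, because
$$P_{t,s}(v)=v-\tfrac1s\nabla\big(g+\tfrac\theta2\|\cdot\|^2\big)^*(v),\qquad\theta=\tfrac1s-\tfrac1{2t}.$$

**THEOREM 3.1** *Let $\omega$ be a modulus satisfying (D), and let $A$ be a maximal $\omega$-monotone operator on a Hilbert space $H$. For every $t\in(0,1]$ there is a uniform homeomorphism $h_t$ of $A$ onto $H$ such that*
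$$\|h_t(x,p)-(x+tp)\|\le Kt\Big(\int_0^t\frac{\omega(s)^2}s\,ds\Big)^{1/2}\qquad\forall(x,p)\in A.$$
*Conversely, a closed $\omega$-monotone operator admitting such maps is maximal.*

**Proof.** The converse follows from Proposition 2.1. For the direct statement fix $t$ and put $t_j=2^{-j}t$.

*Step 1: transition maps.* Define a bijection $T_j$ of $H$ by
$$T_j(U_{t_{j+1}}z)=U_{t_j}z,\qquad z\in A_{t_j}.$$
It is nonexpansive by (5). Its inverse is $2I-P_{t_j,t_j}$, which is $3$-Lipschitz. From (5) and (8) we obtain
$$\|T_jv-U_{t_j}a\|^2\le\|v-U_{t_{j+1}}a\|^2+2e(t_j)/t_j\qquad\forall v\in H,\ a\in A.$$
Write $T_{k,l}=T_k\circ\dots\circ T_{l-1}$ for $k<l$, and $T_{k,k}=I$. Iterating the last inequality gives
$$\|T_{k,l}U_{t_l}a-U_{t_k}a\|\le2\delta(t_k)\qquad\forall a\in A.$$

*Step 2: passage to the limit.* For $k\le l\le m$ and $a\in A$,
$$\|T_{k,m}U_{t_m}a-T_{k,l}U_{t_l}a\|\le\|T_{l,m}U_{t_m}a-U_{t_l}a\|\le2\delta(t_l).$$
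By (D), the Lipschitz maps $T_{k,l}U_{t_l}$ converge uniformly on $A$ as $l\to\infty$. Their limit $V_k$ is uniformly continuous and satisfies
$$\|V_k(a)-U_{t_k}a\|\le2\delta(t_k),\qquad V_0=T_{0,k}\circ V_k.$$
Set $h_t=tV_0$. The asserted estimate follows from (3).

*Step 3: the inverse.* For $a,b\in A$ and every $l$,
$$\|U_{t_l}(a-b)\|\le3^l\|V_0(a)-V_0(b)\|+4\delta(t_l).$$
Apply this for $l$ and $l+1$, and use (6). We get
$$\|a-b\|\le12\cdot3^l\|V_0(a)-V_0(b)\|+24\delta(t_l).$$
Since $\delta(t_l)\to0$, the map $V_0$ is injective and has a uniformly continuous inverse. As $A$ is complete, $V_0(A)$ is closed.

*Step 4: surjectivity.* Let $v\in H$ and $v_l=T_{0,l}^{-1}v$. By (7) there is $a\in A$ with $\|U_{t_l}a-v_l\|\le3\delta(t_l)$. Then
$$\|V_0(a)-v\|\le\|V_l(a)-v_l\|\le5\delta(t_l).$$
So $V_0(A)$ is dense, and hence equal to $H$. ■

Writing $h_1^{-1}(u)=(x(u),p(u))$, we see that an inclusion $y\in F(x)+A(x)$ with $F$ continuous becomes the continuous equation $y=F(x(u))+p(u)$ on $H$. Here is one consequence.

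**COROLLARY 3.1** *Assume (D). Let $A$ be maximal $\omega$-monotone on $\mathbb R^n$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. If $y\in F(x)+A(x)$ has at most one solution $x$ for each $y$, then it is solvable for an open set of $y$, and the solution depends continuously on $y$.*

**Proof.** The map $u\mapsto F(x(u))+p(u)$ is continuous and injective. Apply invariance of domain. ■

## 4. Straightening of γ-monotone graphs

For power moduli the parametrization can be extended to the whole product space. We pass from one approximating operator to the next by a shear. Limits of this kind go back to Reifenberg (1960). Square summability conditions also occur in that theory, for a different purpose (David and Toro, 2012).

**THEOREM 4.1** *Let $A$ be a maximal $\gamma$-monotone operator on a Hilbert space $H$, $1<\gamma<2$. There is a homeomorphism $\Phi$ of $H\times H$ onto itself such that*
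$$\Phi(H\times\{0\})=A,$$
*and both $\Phi$ and $\Phi^{-1}$ send points at distance $d\in(0,1]$ to points at distance at most*
$$Kd^{\gamma-1}\exp\big(K\sqrt{\log(1/d)}\,\big).\tag{9}$$
*If $H=\mathbb R^n$ and $A=\partial f$, with $f$ proper, lsc and $\gamma$-paraconvex, then $\Phi$ can also be taken to be a uniform limit of smooth symplectic diffeomorphisms of $\mathbb R^{2n}$.*

**Proof.** Put $\sigma=(\gamma-1)/(2-\gamma)$. By homogeneity, $(e(t)/t)^{1/2}$ and $\delta(t)$ are constant multiples of $t^\sigma$. We use the sequence $t_j=2^{-j^2}$, $j\ge0$, and the norms
$$N_j(x,p)=\|x\|/t_j+\|p\|.$$
They satisfy $N_0=\|\cdot\|$ and $N_{j-1}\le N_j\le(t_{j-1}/t_j)N_{j-1}\le4^jN_{j-1}$.

*Step 1: approximation.* For $z\in A_{t_j}$ and $a\in A$, inequalities (4) and (8) give
$$N_j(z-a)\le3\|U_{t_j}(z-a)\|+Kt_j^\sigma.$$
We have $U_{t_j}(A_{t_j})=H$, and (7) holds for $A$. So the Hausdorff distance between $A$ and $A_{t_j}$ in the norm $N_j$ is at most $Kt_j^\sigma$.

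*Step 2: shears.* Put $b_0=P_{1,1}$, and $b_j=P_{t_j,t_j}-P_{t_{j-1},t_j}$ for $j\ge1$. Define
$$S_j(z)=z+\big(-t_jb_j(U_{t_j}z),\ b_j(U_{t_j}z)\big).$$
This map preserves $U_{t_j}$, so its inverse is obtained by changing the sign of $b_j$. Since $b_j$ is $2$-Lipschitz, $S_j$ and $S_j^{-1}$ are $5$-Lipschitz for $N_j$. By construction, $S_0(H\times\{0\})=A_{t_0}$ and $S_j(A_{t_{j-1}})=A_{t_j}$.

Let $j\ge1$ and $v\in H$. Take $z=(x,p)\in A_{t_{j-1}}$ with $U_{t_j}z=v$. Step 1, used twice, gives $z'=(x',p')\in A_{t_j}$ with $N_j(z-z')\le K4^jt_{j-1}^\sigma$. Hence
$$\|b_j(v)\|\le\|P_{t_j,t_j}(v)-P_{t_j,t_j}(U_{t_j}z')\|+\|p'-p\|\le K4^jt_{j-1}^\sigma.\tag{10}$$

*Step 3: the limit.* Let $\Phi_j=S_j\circ\dots\circ S_0$. Induction gives
$$5^{-j-1}\|z-w\|\le N_j(\Phi_jz-\Phi_jw)\le5^{j+1}\|z-w\|/t_j.$$
By (10), the maps $\Phi_j$ converge uniformly to a map $\Phi$. Since $t_{j+m}\le t_jt_m$,
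$$N_j(\Phi z-\Phi_jz)\le K\sum_{i\ge j}4^it_i^\sigma\le K4^jt_j^\sigma.$$
Put $d=\|z-w\|$ and $d'=\|\Phi z-\Phi w\|$. As $\|\cdot\|\le N_j\le\|\cdot\|/t_j$, we obtain for every $j$
$$d'\le K20^j\big(d/t_j+t_j^\sigma\big),\qquad d\le K20^j\big(d'/t_j+t_j^\sigma\big).$$
Since $20^jt_j^\sigma\to0$, the map $\Phi$ is injective. For $0<d\le1$, take the largest $j$ with $t_j\ge d^{2-\gamma}$. Then
$$j\le\sqrt{\log_2(1/d)},\qquad d/t_j\le d^{\gamma-1},\qquad t_j^\sigma\le2^{(2j+1)\sigma}d^{\gamma-1}.$$
This proves (9) for $\Phi$. The same argument applies to $\Phi^{-1}$ on the range of $\Phi$.

That range is therefore closed. It is also dense, because $\Phi$ is a uniform limit of surjections. So $\Phi$ is a homeomorphism of $H\times H$. Since $\Phi_j(H\times\{0\})=A_{t_j}$, Step 1 shows that the closed sets $\Phi(H\times\{0\})$ and $A$ are at Hausdorff distance zero. Hence they coincide.

*Step 4: subdifferentials on $\mathbb R^n$.* By Lemma 3.1 we may take each $b_j$ to be a gradient. In the symplectic coordinates $(u,p)=(x+t_jp,p)$, the shear $S_j$ reads $(u,p)\mapsto(u,p+b_j(u/t_j))$. Mollifying $b_j$ gives smooth symplectic diffeomorphisms converging uniformly to $S_j$. The shears are Lipschitz, so each $\Phi_j$ is a uniform limit of such diffeomorphisms. Hence so is $\Phi$. ■

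## 5. Optimality of the exponent and of the square Dini condition

The modulus (9) is Hölder of every order below $\gamma-1$. The following function of Takagi type shows that the order $\gamma-1$ is impossible.

**PROPOSITION 5.1** *There is a Lipschitz $\gamma$-paraconvex function $f$ on $\mathbb R$ such that*

*1) the first coordinate is constant along every $(\gamma-1)$-Hölder path in the graph $\partial f$;*

*2) for no $t>0$ is $(x,p)\mapsto x+tp$ injective on $\partial f$.*

**Proof.** Put $\alpha=\gamma-1$, and let $\{\cdot\}$ denote the fractional part. Let $f$ be a primitive of
$$g(x)=-\sum_{k\ge0}2^{-k\alpha}\{2^kx\}.$$
For $x<y$,
$$g(y)-g(x)\ge-\sum_{k\ge0}2^{-k\alpha}\min(1,2^k(y-x))\ge-K(y-x)^\alpha.$$
Comparing the means of $g$ on two adjacent intervals shows that $f$ is $\gamma$-paraconvex. The function $g$ has one-sided limits, and $\partial f(x)=[g(x-),g(x+)]$. At an odd multiple of $2^{-k}$, the jump of $g$ is at least $2^{-k\alpha}$.

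Let $(x(\tau),p(\tau))$, $\tau\in[0,1]$, be an $\alpha$-Hölder path in the graph, with constant $L$. Suppose that $x(0)<x(1)$. For an odd multiple $\xi$ of $2^{-k}$ in $(x(0),x(1))$, put
$$\tau_+=\inf\{\tau:x(\tau)>\xi\},\qquad\tau_-=\sup\{\tau<\tau_+:x(\tau)<\xi\}.$$
Then $x=\xi$ on $[\tau_-,\tau_+]$ and $p(\tau_\pm)=g(\xi\pm)$. So $\tau_+-\tau_-\ge L^{-1/\alpha}2^{-k}$. These intervals are disjoint for distinct $\xi$, and the sum of their lengths is infinite. This contradiction, applied to subpaths and their reversals, proves 1).

If $[a,b]$ is a dyadic interval of length $2^{-k}$, then $g(b-)-g(a+)\le-2^{-k\alpha}$. For large $k$, the function $x+tp$ is thus smaller at $(b,g(b-))$ than at $(a,g(a+))$. On the other hand it increases along the vertical segments. So it is not monotone along the curve $\partial f$, which proves 2). ■

Composing $f$ with a nonzero linear functional, we obtain on any nonzero Hilbert space $H$ a subdifferential whose graph is not the image of $H$ under any locally $(\gamma-1)$-Hölder map.

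We turn to condition (D). We use the theorem of Benyamini and Sternfeld (1983): in an infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.

**THEOREM 5.1** *If the modulus $\omega$ does not satisfy (D), there is a maximal $\omega$-monotone operator on $\ell_2$ whose graph is disconnected and has an isolated point.*

**Proof.** *Step 1: construction.* Let $E=\ell_2$. Extend a Lipschitz retraction of its ball onto its sphere by the identity outside the ball, and write the resulting map as $I+B$. Then $B$ is bounded and Lipschitz, and $\|y+B(y)\|\ge1$ for all $y\in E$.

Put $r_k=2^{-k}$ and $\omega_k=\omega(r_k)$. By assumption $\sum\omega_k^2=\infty$. For each $m\ge1$ choose $n(m)\ge m$ with $\sum_{k=m}^{n(m)}\omega_k^2\ge1$. For $k\ge1$ set
$$R_k=\max\{r_{m-1}:\ m\le k\le n(m)\}.$$
Then $R_k>r_k$ and $R_k\to0$. Let $\chi_k:[0,\infty)\to[0,1]$ be $r_k^{-1}$-Lipschitz, equal to $1$ on $[r_k,R_k]$, and equal to $0$ at the origin and on $[R_k+r_k,\infty)$.

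Let $H$ be the Hilbert sum of copies $E_k$ of $E$, $k\ge1$. For $x=(x_k)\in H$ define
$$c_k(x)=\chi_k(\|x\|)B(x_k/r_k),\qquad F_k(x)=\omega_k\big(x_k/r_k+c_k(x)\big).$$
Let $A$ consist of the pairs $(x,F(x))$ for which $F(x)=(F_k(x))$ belongs to $H$. We have $F(0)=0$. Every $x$ with finitely many nonzero blocks lies in the domain, since then $F_k(x)=0$ for large $k$.

If $r_m\le\|x\|\le r_{m-1}$, then $\chi_k(\|x\|)=1$ for $m\le k\le n(m)$, and so $\|F_k(x)\|\ge\omega_k$ for these $k$. Hence $\|F(x)\|\ge1$ whenever $0<\|x\|\le1$. Thus $(0,0)$ is isolated in $A$, and $A$ is disconnected.

*Step 2: $A$ is $\omega$-monotone.* Let $d=\|x-y\|>0$ and $d_k=\|x_k-y_k\|$. With an absolute constant $L$, we have $\|c_k(x)-c_k(y)\|\le L\min(1,d/r_k)$. Therefore
$$\langle F_k(x)-F_k(y),x_k-y_k\rangle\ge\omega_k\Big(\frac{d_k^2}{r_k}-Ld_k\min\Big(1,\frac d{r_k}\Big)\Big)\ge-\frac{L^2}4\,\omega_k\min\Big(r_k,\frac{d^2}{r_k}\Big).$$
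It remains to note that
$$\sum_{r_k\le d}\omega_kr_k\le2d\,\omega(d),\qquad\sum_{r_k>d}\frac{\omega_kd^2}{r_k}\le d\,\omega(d)\sum_{r_k>d}\Big(\frac d{r_k}\Big)^{1-\alpha}\le Kd\,\omega(d).$$

*Step 3: $A$ is maximal.* Suppose that $A\cup\{(x,p)\}$ is $\omega$-monotone with constant $C$. Fix $k$, a unit vector $v\in E_k$, and $\tau>0$ with $x+\tau v\ne0$. Let $y^N$ be the truncation of $x+\tau v$ to its first $N$ blocks. Since $R_l+r_l\to0$, for large $N$ we have $F_l(y^N)=0$ for all $l>N$. Then
$$\langle F(y^N)-p,y^N-x\rangle=\tau\langle F_k(y^N)-p_k,v\rangle+\sum_{l>N}\langle p_l,x_l\rangle.$$
The map $F_k$ is continuous on $H$. Letting $N\to\infty$ gives
$$\langle F_k(x+\tau v)-p_k,v\rangle\ge-C\omega(\tau).$$
Now let $\tau\to0$. As $v$ is arbitrary, $p_k=F_k(x)$. This holds for every $k$, so $(x,p)\in A$. ■

Theorems 3.1 and 5.1 give the characterization announced in the abstract.

**COROLLARY 5.1** *For a modulus $\omega$ the following are equivalent:*

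*i) $\int_0^1\omega(s)^2\,ds/s<\infty$;*

*ii) the graph of every maximal $\omega$-monotone operator on a Hilbert space is uniformly homeomorphic to that space;*

*iii) the graph of every maximal $\omega$-monotone operator on $\ell_2$ is connected.*

For instance, if $\omega(s)=(\log(1/s))^{-a}$ near $0$, these conditions hold exactly when $a>1/2$.

**REMARK 5.1** *The construction in Theorem 5.1 needs infinite dimensions and does not produce a subdifferential. We do not know whether (D) can be omitted in $\mathbb R^n$, in particular for the subdifferentials of the lower-$C^1$ functions of Spingarn (1981).*

## 6. Subdifferential graphs in Banach spaces

Let $f$ be a proper lsc $\gamma$-paraconvex function on a Banach space $X$. Put $Z=X\times X^*$, and let $G\subset Z$ be the graph of $\partial f$. After multiplying $f$ by a positive number, we may assume that $G$ is $\gamma$-monotone with constant $1$.

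Kirszbraun's theorem is no longer available. We use instead successive averaging by partitions of unity, in the manner of Michael (1959). Parametric results of Bishop–Phelps type for convex sets were obtained by De Bernardi and Veselý (2009).

For $\lambda,\mu>0$ put
$$\|(x,p)\|_{\lambda,\mu}=\max\big(\|x\|/\lambda,\ \|p\|/\mu\big),\qquad\kappa=\lambda^{\gamma-1}/\mu.$$
We call $(z,\lambda,\mu)$ *admissible* if $\kappa\le1/8$ and $\|a-z\|_{\lambda,\mu}\le3$ for some $a\in G$. Let $G^\varepsilon$ be the set of $z=(x,p)$ such that
$$\pi(z-a)\ge-2\|x-y\|^\gamma-\varepsilon\qquad\forall a=(y,q)\in G.$$

**LEMMA 6.1** *1) If $\kappa\le1/8$ and $z\in G^{\lambda\mu}$, then $(z,\lambda,\mu)$ is admissible.*

*2) There is an absolute constant $R\ge1$ with the following property. If $(z,\lambda,\mu)$ is admissible, $a\in G$ and $D_{\lambda,\mu}(a-z)\le1$, then $\|a-z\|_{\lambda,\mu}\le R$.*

**Proof.** Let $a\in G$ satisfy $D_{\lambda,\mu}(a-z)\le1$. Such points exist by Lemma 2.2. Let $\lambda\xi$ and $\mu\eta$ be the norms of the two components of $a-z$. Then
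$$\tfrac12(\xi^2+\eta^2)\le1-\pi(a-z)/(\lambda\mu).$$
In case 1), the right side is at most $2+2\kappa\xi^\gamma\le2+(1+\xi^2)/4$, so $\xi,\eta\le3$.

In case 2), take $a_0\in G$ with $\|a_0-z\|_{\lambda,\mu}\le3$. Expand $\pi(a-a_0)=\pi((a-z)-(a_0-z))$ and use $\gamma$-monotonicity. The right side is then at most $10+3\xi+3\eta+(\xi+3)^2/8$, which bounds $\xi$ and $\eta$. ■

**PROPOSITION 6.1** *Let $(z,\lambda,\mu)$ be an admissible triple depending continuously on a point of a metric space $T$. There is a continuous map $a:T\to G$ such that, at each point of $T$,*
$$\|a-z\|_{\lambda,\mu}\le K_0,\qquad D_{\lambda,\mu}(a-z)\le K_0\sqrt\kappa,$$
*where $K_0$ depends only on $\gamma$.*

**Proof.** *Step 1: averaging.* By Lemma 2.2 there are a locally finite partition of unity $(\theta_i)$ on $T$ and points $a_i=(x_i,p_i)\in G$ such that $D_{\lambda,\mu}(a_i-z)<\kappa$ wherever $\theta_i>0$. Put
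$$z'=(x',p')=\sum_i\theta_ia_i,\qquad\Gamma=\frac12\sum_{i,j}\theta_i\theta_j\pi(a_i-a_j).$$
Lemma 6.1 gives $\|z'-z\|_{\lambda,\mu}\le R$ and $\Gamma\ge-(2R\lambda)^\gamma$. For every $w\in Z$,
$$\sum_i\theta_i\pi(a_i-w)=\pi(z'-w)+\Gamma.\tag{11}$$
Take $w=z$ and use the convexity of the squared norms. We get
$$D_{\lambda,\mu}(z'-z)+\Gamma/(\lambda\mu)\le\kappa.$$
Thus $\Gamma\le\lambda^\gamma$ and $D_{\lambda,\mu}(z'-z)\le M\kappa$, where $M=8R^2+1$. Taking $w=(y,q)\in G$ in (11), we obtain
$$\pi(z'-w)\ge-\sum_i\theta_i\|x_i-y\|^\gamma-\lambda^\gamma\ge-2\|x'-y\|^\gamma-M\lambda^\gamma.$$
By Lemma 6.1 1), the triple $(z',\lambda',M\lambda^\gamma/\lambda')$ is therefore admissible whenever $0<\lambda'\le\lambda$.

*Step 2: iteration.* Put $z_1=z'$, $\lambda_1=\sqrt\kappa\,\lambda$ and $\mu_1=M\sqrt\kappa\,\mu$. Let $z_{n+1}$ be the result of Step 1 applied to $(z_n,\lambda_n,\mu_n)$, and set
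$$\lambda_{n+1}=\lambda_n/2,\qquad\mu_{n+1}=2M\lambda_n^{\gamma-1}\le2M\,2^{-(n-1)(\gamma-1)}\kappa\mu.$$
All these triples are admissible, and $\|z_{n+1}-z_n\|_{\lambda_n,\mu_n}\le R$. So $(z_n)$ converges locally uniformly to a continuous map $a$ with $\|a-z_1\|_{\lambda,\mu}\le K\sqrt\kappa$. The values of $a$ lie in the closed set $G$, since $\lambda_n,\mu_n\to0$. Finally, $D_{\lambda,\mu}$ is Lipschitz for $\|\cdot\|_{\lambda,\mu}$ on each ball centred at $0$, with a constant depending only on the radius. Both estimates follow. ■

We need the theorem of Toruńczyk (1981; 1985). Let $I^\infty$ be the Hilbert cube. A complete separable metric absolute retract $Y$ is homeomorphic to $\ell_2$ if it has the following property. For every open cover $\mathcal U$ of $Y$ and all continuous maps $u_n:I^\infty\to Y$, $n\ge1$, there are continuous maps $w_n$, $\mathcal U$-close to $u_n$, such that each point of $Y$ has a neighbourhood meeting $w_n(I^\infty)$ for at most one $n$.

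**THEOREM 6.1** *Let $f$ be a proper lsc $\gamma$-paraconvex function on a Banach space $X$, $1<\gamma<2$. Then the graph of $\partial f$ is a retract of $X\times X^*$. If $X^*$ is separable, this graph is homeomorphic to $X$.*

**Proof.** In this proof distances are measured with $\|\cdot\|_{1,1}$.

*Step 1: the retraction.* Apply Proposition 6.1 on $T=Z\setminus G$ to the identity map, with $\lambda=\operatorname{dist}(z,G)$ and $\mu=\lambda+8\lambda^{\gamma-1}$. The resulting map moves $z$ by at most $K_0\mu$, which tends to zero with $\lambda$. Extended by the identity on $G$, it is a continuous retraction. So $G$ is a complete absolute retract.

Now let $X^*$ be separable. If $\dim X<\infty$, the conclusion follows from Lemma 2.2 and Theorem 3.1. Otherwise $X$ is homeomorphic to $\ell_2$ (Kadec, 1967), and it suffices to verify Toruńczyk's condition for $G$.

*Step 2: translations away from a compact set.* Choose a weakly null sequence of unit vectors $v_i\in X$. Take norming functionals, pass to a weak-star convergent subsequence, and subtract the limit. This gives a weak-star null sequence $(v_i^*)$ with $\|v_i^*\|\le2$ and $\langle v_i^*,v_i\rangle\to1$. If $\zeta_i\to\zeta$ in $Z$, then weak and weak-star lower semicontinuity of the norms yield
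$$\liminf_iD_{1,1}\big(\zeta_i-(v_i,v_i^*)\big)\ge D_{1,1}(\zeta)+1\ge1,$$
and the same holds along subsequences. Hence for each compact $\Sigma\subset Z$ there is $i$ such that
$$D_{1,1}\big(\zeta-(v_i,v_i^*)\big)\ge\tfrac12\qquad\forall\zeta\in\Sigma.\tag{12}$$

*Step 3: Toruńczyk's condition.* Given $\mathcal U$, choose a $1$-Lipschitz function $r:G\to(0,1]$ such that the closed ball in $G$ with centre $a$ and radius $r(a)/2$ always lies in a member of $\mathcal U$. Fix $\kappa\in(0,1/8]$ with $K_0\sqrt\kappa\le1/4$.

Suppose that $w_1,\dots,w_{n-1}$ have been constructed, and let $W$ be the union of their images. Define continuous functions on $I^\infty$ by
$$\mu=\frac{r\circ u_n}{2(K_0+2)},\qquad\lambda=(\kappa\mu)^{1/(\gamma-1)}\le\mu.$$
Let $\Sigma$ consist of the points $w-u_n(\tau)$, for $w\in W$ and $\tau\in I^\infty$, with their two components divided by $\lambda(\tau)$ and $\mu(\tau)$. This set is compact. Choose $i$ as in (12), and put $z=u_n+(\lambda v_i,\mu v_i^*)$.

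The triple $(z,\lambda,\mu)$ is admissible. Let $w_n$ be the map given by Proposition 6.1. Then
$$\|w_n-u_n\|_{1,1}\le(K_0+2)\mu=\tfrac12\,r\circ u_n.$$
So $w_n$ is $\mathcal U$-close to $u_n$, and $r\circ w_n\le2\,r\circ u_n$.

At each point of $I^\infty$ we have $D_{\lambda,\mu}(w_n-z)\le1/4$, whereas $D_{\lambda,\mu}(w-z)\ge1/2$ for $w\in W$. The Lipschitz bound for $D_{\lambda,\mu}$ on the ball of radius $K_0+1$ gives $\|w_n-w\|_{\lambda,\mu}\ge c_0$, with $c_0>0$ depending only on $\gamma$. Consequently
$$\operatorname{dist}(w_n(\tau),W)\ge c_0\lambda(\tau)\ge c_1\,r(w_n(\tau))^{1/(\gamma-1)},$$
where $c_1>0$ is independent of $n$ and $\tau$. Since $r$ is continuous and positive, a sufficiently small ball around any point of $G$ meets at most one of the sets $w_n(I^\infty)$. ■

**COROLLARY 6.1** *For a separable Banach space $X$ and $1<\gamma<2$ the following are equivalent:*

*i) $X^*$ is separable;*

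*ii) for every proper lsc $\gamma$-paraconvex function $f$ on $X$, the graph of $\partial f$ is homeomorphic to $X$.*

**Proof.** Theorem 6.1 shows that i) implies ii). For the converse, take the indicator function of $\{0\}$. Its subdifferential has the graph $\{0\}\times X^*$. ■

## References

BAUSCHKE, H.H., MOURSI, W.M. and WANG, X. (2021) Generalized monotone operators and their averaged resolvents. *Math. Program.*, **189**, 55-74.

BAUSCHKE, H.H., WANG, X. and YAO, L. (2008) General resolvents for monotone operators: characterization and extension. arXiv:0810.3905.

BEDNARCZUK, E. and TRAN, T.H. (2026) Proximity operator characterization for abstract convex functions. arXiv:2606.25614.

BENYAMINI, Y. and STERNFELD, Y. (1983) Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.*, **88**, 439-445.

BRITO, J.M.M., LARA, F. and YUAN, J. (2026) Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997.

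CLARKE, F.H. (1983) *Optimization and Nonsmooth Analysis*, Wiley, New York.

DANIILIDIS, A. and MALICK, J. (2005) Filling the gap between lower-$C^1$ and lower-$C^2$ functions. *J. Convex Anal.*, **12**, 315-329.

DAVID, G. and TORO, T. (2012) Reifenberg parameterizations for sets with holes. *Mem. Amer. Math. Soc.*, **215**, no. 1012.

DE BERNARDI, C.A. and VESELÝ, L. (2009) On support points and support functionals of convex sets. *Israel J. Math.*, **171**, 15-27.

DEBRUNNER, H. and FLOR, P. (1964) Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, **15**, 445-447.

JOURANI, A. (1996) Subdifferentiability and subdifferential monotonicity of $\gamma$-paraconvex functions. *Control and Cybernetics*, **25**, 721-737.

KADEC, M.I. (1967) Proof of the topological equivalence of all separable infinite-dimensional Banach spaces. *Funct. Anal. Appl.*, **1**, 53-62.

MICHAEL, E. (1959) Paraconvex sets. *Math. Scand.*, **7**, 372-376.

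MINTY, G.J. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29**, 341-346.

MINTY, G.J. (1970) On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.*, **76**, 334-339.

NGAI, H.V. and PENOT, J.-P. (2008) Paraconvex functions and paraconvex sets. *Studia Math.*, **184**, 1-29.

POLIQUIN, R.A. and ROCKAFELLAR, R.T. (1996) Prox-regular functions in variational analysis. *Trans. Amer. Math. Soc.*, **348**, 1805-1838.

REIFENBERG, E.R. (1960) Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. *Acta Math.*, **104**, 1-92.

ROCKAFELLAR, R.T. (1985) Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **2**, 167-184.

ROLEWICZ, S. (1979) On $\gamma$-paraconvex multifunctions. *Math. Japonica*, **24**, 293-300.

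ROLEWICZ, S. (1999) On $\alpha(\cdot)$-monotone multifunctions and differentiability of $\gamma$-paraconvex functions. *Studia Math.*, **133**, 29-37.

SCHOENBERG, I.J. (1938) Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, **44**, 522-536.

SPINGARN, J.E. (1981) Submonotone subdifferentials of Lipschitz functions. *Trans. Amer. Math. Soc.*, **264**, 77-89.

TORUŃCZYK, H. (1981) Characterizing Hilbert space topology. *Fund. Math.*, **111**, 247-262.

TORUŃCZYK, H. (1985) A correction of two papers concerning Hilbert manifolds. *Fund. Math.*, **125**, 89-93.
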